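# Oracle estimation and group-feature selection in sparse mixture-of-experts with a nearly linear number of active features

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixture-of-experts; Variable selection; Oracle property; Bias correction

**Abstract.** Mixture-of-experts models describe a response whose dependence on the features changes across hidden sub-populations. Suppose that there are $n$ observations, $p$ features and $s$ active groups of coefficients. Khalili, Yang and Da (2025) proved the oracle property for a local maximizer of a group-penalized likelihood. They require a known number of experts, $s^5=o(n)$, $sp=o(n)$, and signals of larger order than $\sqrt{sp/n}$. We construct an estimator with the oracle property when the number of experts is unknown, $s\log(p\vee n)\log^{10}n=o(n)$, and the signals exceed a constant multiple of $\sqrt{\log(p\vee n)/n}$. For $p\ge n$, the sparsity condition is optimal up to a power of $\log n$ and the signal condition up to a constant. We also prove that the global maximizer of the penalized likelihood has the oracle property up to $s^2=o(n)$, and that this limit is sharp. Our regularity conditions are verified for Gaussian, binomial and Poisson experts.

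## 1. Introduction

Many studies record far more features than observations, and an analyst then wants both to find the relevant features and to estimate their effects. The benchmark for this task is the oracle property (Fan and Li, 2001; Fan and Peng, 2004): an estimator should select the true model and be as efficient as if that model had been known.

The task is harder in a heterogeneous population. In the mixture-of-experts (MOE) model of Jacobs et al. (1991), a gating network assigns each observation to one of several regression models. The likelihood is not concave, the labels of the experts are arbitrary, and their number is rarely known.

Most high-dimensional theory concerns constant mixing probabilities. In that setting, Städler et al. (2010) obtained oracle inequalities for the Lasso, and Zhang et al. (2020) and Wang et al. (2024) analyzed penalized EM algorithms from a good starting value. Khalili et al. (2026) allowed an overspecified order with $p$ fixed. For MOEs, Nguyen et al. (2020) bounded the Kullback–Leibler risk of the Lasso. Javanmard et al. (2022) built prediction sets from an initial estimator whose $\ell_1$ rate they assume.

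To our knowledge, the strongest oracle theorems for MOEs are Theorems 3 and 4 of Khalili, Yang and Da (2025), cited below as KYD. They exclude $p\ge n$ and do not say which local maximizer to use. KYD list faster growth of $p$ and $s$, optimal rates, and joint estimation of the order as open problems.

In this paper we address these problems. The table compares the conditions for the oracle property, with $\bar p=p\vee n$ and with the SCAD or MCP penalty.

| | Estimator | Order | Dimension and sparsity | Smallest signal |
|---|---|---|---|---|
| KYD | some local maximizer | known | $sp=o(n)$, $s^5=o(n)$ | $\gg\sqrt{sp/n}$ |
| Theorem 2 | global maximizer | unknown | $s\log\bar p\,\log^3n=o(n)$, $s^2=o(n)$ | $\ge C\sqrt{\log\bar p/n}$ |
| Theorems 3, 4 | corrected estimator | unknown | $s\log\bar p\,\log^{10}n=o(n)$ | $\ge C\sqrt{\log\bar p/n}$ |

Our regularity conditions are stronger than those of KYD, but we derive them from explicit assumptions on the design and the parameters. We need neither an irrepresentable condition nor sparsity of the inverse information matrix. For comparison, the support recovery theorem of Loh and Wainwright (2017) for generalized linear models assumes $n\gtrsim s^3\log p$.

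Several ideas come from earlier work.

- The global analysis uses the coding and random rounding arguments of Barron and Cover (1991) and Barron et al. (2008). Zhang and Zhang (2012) studied global solutions for concave penalties in linear models.
- The barrier $s^2\asymp n$ for likelihood estimators goes back to Portnoy (1988). Lin et al. (2024) moved it to about $s^{3/2}\asymp n$ with the jackknife.
- Our correction follows the high-order debiasing of Robins et al. (2008), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). Closest to it is Bonhomme et al. (2026), who use sums over rooted trees to obtain higher-order orthogonal moments.
- The selection step is of forward–backward type (Zhang, 2011) and uses the median device of Nemirovsky and Yudin (1983).

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their limits. The regularity conditions are in the Appendix, and the proofs are in the Supplementary Material that follows the references.

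## 2. Sparse MOEs and their identifiability

Let $x\in\mathbb R^p$ and $\tilde x=(1,x^\top)^\top$. In an MOE of order $K$, the density of $Y$ given $x$, with respect to Lebesgue or counting measure, is
$$f(y;x,\theta)=\sum_{k=1}^K\pi_k\,h(y;\beta_k^\top\tilde x,\phi_k),\qquad \pi_k=\frac{\exp(\alpha_k^\top\tilde x)}{\sum_l\exp(\alpha_l^\top\tilde x)},\qquad\alpha_K=0.$$
The vector $\theta$ collects $\alpha_1,\dots,\alpha_{K-1}$, the $\beta_k$ and the dispersions $\phi_k$. The dispersions lie in a fixed compact interval $\Phi\subset(0,\infty)$ and are omitted if the family has none.

The density depends on $(x,\theta)$ only through the vector $t$ of gate predictors $\alpha_k^\top\tilde x$, expert predictors $\eta_k=\beta_k^\top\tilde x$ and dispersions. We write $t=X\theta$ for a matrix $X=X(x)$, and $\ell(y;t)=\log f(y;t)$. Derivatives of $\ell$ are taken in $t$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

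As in KYD, a *group* $g$ is either one expert slope $\beta_{kj}$ or the vector $(\alpha_{1j},\dots,\alpha_{K-1,j})$ of all gate slopes of one feature. The true model has order $K$ and parameter $\theta_0$. Put
$$S=\{g:\theta_{0,g}\ne0\},\qquad s=|S|\ge1,\qquad\theta_{\min}=\min_{g\in S}\|\theta_{0,g}\|.$$
This $s$ is within a factor $K+1$ of the sparsity index of KYD. The quantities $p$, $s$, $\theta_0$ and the law of $x$ may change with $n$.

For a set $A$ of groups, $V_A$ is the space of parameter vectors whose groups outside $A$ vanish, and $\Pi_A$ is the projection onto it. Intercepts and dispersions are unrestricted in $V_A$. For a symmetric matrix $J$, let $J_A=\Pi_AJ\Pi_A$, and let $J_A^{-1}$ be its inverse on $V_A$, extended by zero.

Jiang and Tanner (1999) studied the identifiability of MOEs. We need a quantitative version that is free of the dimension. Let $\theta_0^\sigma$ be the true parameter after the experts are relabeled by a permutation $\sigma$. For $\theta$ of order $K$, put $d(\theta)=1\wedge\min_\sigma\|\theta-\theta_0^\sigma\|$. Put $d(\theta)=1$ for smaller orders and $d(\theta)=0$ for larger ones. The version we need is
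$$E\int|f(y;x,\theta)-f(y;x,\theta_0)|\,dy\ge d(\theta)/M\quad\text{for all }\theta.\tag{1}$$

**Proposition 1.** *Let the design satisfy $R_1$ of the Appendix, and suppose that $P(|u^\top\tilde x|\le\delta)\to0$ as $\delta\to0$, uniformly in $n$ and in unit vectors $u$. Suppose that, for a constant $M_0$, the true parameters satisfy*
$$\|\alpha_k\|\le M_0,\qquad \operatorname{dist}(\phi_k,\partial\Phi)\ge1/M_0,\qquad\|\beta_k-\beta_l\|+|\phi_k-\phi_l|\ge1/M_0\quad(k\ne l).$$
*Then $R_1$–$R_5$, which include (1), hold with a constant free of $(n,p,s)$ in each of these cases.*

*(i) The experts are Gaussian with mean $\eta$ and variance $\phi$. No bound on $\|\beta_k\|$ is needed.*

*(ii) The experts are binomial with logit link and a fixed number of trials, at least $2K-1$, and $\|\beta_k\|\le M_0$.*

*(iii) The experts are Poisson with mean $e^{\chi(\eta)}$, and $|\beta_k^\top\tilde x|\le M_0$ almost surely. Here $\chi$ is increasing and $C^2$, the functions $\chi,\chi',\chi''$ are bounded, and $\chi(\eta)=\eta$ for $|\eta|\le M_0+1$.*

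Centered Gaussian designs whose covariance eigenvalues are bounded away from $0$ and $\infty$ satisfy the design assumptions. In (iii), the true model is the usual log-linear one, since $\chi$ alters the link only outside the range of the true predictors.

## 3. Joint estimation of the order, the features and the parameters

Let $(x_i,Y_i)$, $i\le n$, be a random sample with empirical mean operator $P_n$, and let $l_n(\theta)=\sum_i\ell(Y_i;X_i\theta)$. We use the penalized likelihood of KYD with their ridge parameter set to zero:
$$L_n(\theta)=l_n(\theta)-n\sum_g r(\|\theta_g\|;\lambda).$$
Fix a bound $\bar K\ge K$. Let $\Theta_{K'}$ consist of the parameters of order $K'$ whose coefficients are at most $\bar p$ in absolute value. We assume that the true coefficients are at most $\bar p/3$ in absolute value. The maximum penalized likelihood estimator (MPLE) is any
$$(\hat K,\hat\theta)\in\operatorname*{argmax}_{K'\le\bar K,\ \theta\in\Theta_{K'}}\{L_n(\theta)-K'n/\log n\}.\tag{2}$$

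The MPLE can have a bias of order $s/n$, which matters once $s\gtrsim\sqrt n$. To remove it, take a starting value $\bar\theta\in V_A$ and an estimate $J$ of the Fisher information. The Taylor coefficients of the score at $\bar\theta$ are
$$G_j[v_1,\dots,v_j]=\frac1{j!}X^\top\nabla^{j+1}\ell(Y;X\bar\theta)[Xv_1,\dots,Xv_j],\qquad j\ge0.$$
Take a main sample and $D=\lceil\log n\rceil$ further blocks of size $N$, all disjoint. Denote their empirical means by $P^{(0)}$ and $P^{(1)},\dots,P^{(D)}$, and put
$$\hat\Psi_j^{(i)}=J_A^{-1}P^{(i)}G_j+1\{j=1\}\,\mathrm{Id}.$$

Let $\tau$ be a rooted tree with ordered children and $|\tau|\le D$ vertices, numbered in depth-first order. Working up from the leaves, give a vertex $i$ with $j$ children the value $\hat\Psi^{(i)}_j[\text{values of its children}]$. Let $\hat T_\tau$ be the value of the root, and define
$$\check\theta(\bar\theta,A)=\bar\theta+J_A^{-1}P^{(0)}G_0+\sum_{2\le|\tau|\le D}\hat T_\tau.\tag{3}$$
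The first two terms form the one-step estimator. No tree uses a block twice. Hence the mean of (3) is exactly a partial sum of a series that solves the population score equation.

**Algorithm 1.** Fix a tuning constant $\Lambda$ and put $\lambda_0=\sqrt{\log\bar p/n}$.

1. Split the data into $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of size $n_0=\lfloor n/\log n\rfloor$, and the remaining main sample $\mathcal D_4$.
2. Compute (2) on $\mathcal D_1$, with $\bar p$ unchanged and $\lambda=\Lambda\sqrt{\log\bar p/n_0}$. Keep the estimated order $\check K$. Set the groups of norm at most $\lambda$ to zero. Call the result $\bar\theta$ and its set of nonzero groups $A_0$.
3. Let $J$ be the mean of $-X^\top\nabla^2\ell(Y;X\bar\theta)X$ over $\mathcal D_2$.
4. Put $T=\lceil\Lambda^3\log n\rceil$ and $B=\lceil32\log\bar p\rceil$. Cut $\mathcal D_3$ into $TB$ pieces, each made of $D$ blocks of size $\lfloor n_0/(TBD)\rfloor$.
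5. Start from $A=A_0$ and perform $T$ rounds. In each round, take $B$ unused pieces. For every $g$, let $z_g$ be the median over these pieces of $\|\check\theta(\bar\theta,A\cup\{g\})_g\|$. Then replace $A$ by
$$A_0\cup\{g\in A:z_g>\Lambda\lambda_0\}\cup\{g:z_g>\Lambda^3\lambda_0\}.$$
6. With the medians of the last round, put $\check S=\{g:z_g>\Lambda^3\lambda_0\}$. Return $\check\theta_n=\check\theta(\Pi_{\check S}\bar\theta,\check S)$, now cutting $\mathcal D_3$ into $D$ blocks of size $\lfloor n_0/D\rfloor$.

If a required inverse does not exist, the output is arbitrary.

## 4. Large-sample study

Let $\mathcal I$ be the Fisher information of one observation and $\xi=n^{-1}\nabla l_n(\theta_0)$. We impose two conditions on the penalty.

$C_0$. The function $r(\cdot;\lambda)$ is nondecreasing and lower semicontinuous, and $r(0;\lambda)=0$.

$C_1$. For a constant $a\ge1$, we have $r(u;\lambda)\ge\lambda(u\wedge\lambda)/a$ for $u\ge0$, and $r(u;\lambda)=r(a\lambda;\lambda)\le a\lambda^2$ for $u\ge a\lambda$.

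SCAD, MCP, the capped $\ell_1$ penalty and the penalty $\lambda^21\{u\ne0\}$ satisfy both. Throughout this section we assume $C_0$, $C_1$ and $R_1$–$R_5$. The constants $C$, $c$ and $\Lambda_0$ depend only on $M,a,\bar K,\Phi$, and $\Lambda\ge\Lambda_0$ is fixed. Conclusions about an estimator hold after a suitable relabeling of its experts.

We call an estimator $\theta_n^*$ *oracle efficient* if
$$\sqrt n\,B_n\mathcal I_S^{1/2}(\theta_n^*-\theta_0)\xrightarrow{d}N(0,B_\infty)\tag{4}$$
whenever $B_n$ has a fixed number of rows, all in $V_S$, and $B_nB_n^\top\to B_\infty$.

### 4.1. Sparsity $s$ grows more slowly than $\sqrt n$

Our first result needs no signal condition. It also holds for $s>\sqrt n$, and so provides the starting value in Algorithm 1.

**Theorem 1.** *Let $\lambda\ge\Lambda\lambda_0$ and $s\lambda^2\log n\to0$. For large $n$, with probability at least $1-C/n$, every solution of (2) satisfies*
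$$\hat K=K,\qquad\|\hat\theta-\theta_0\|\le C\sqrt s\,\lambda,\qquad\|\hat\theta-\theta_0\|_1\le Cs\lambda.$$

With $\lambda=\Lambda\lambda_0$, the last bound supplies an initial estimator of the kind assumed by Javanmard et al. (2022).

**Theorem 2.** *Let $\Lambda\lambda_0\le\lambda\le\theta_{\min}/\Lambda$, $s\lambda^2\log^3n\to0$ and $s\le\sqrt n/\Lambda$.*

*(i) Sparsity: with probability tending to one, every solution of (2) has order $K$, has $S$ as its set of nonzero groups, and satisfies*
$$\|\hat\theta-\theta_0-\mathcal I_S^{-1}\xi\|\le C(s+\log n)/n.$$

*(ii) Asymptotic normality: if also $s^2/n\to0$, then $\hat\theta$ is oracle efficient.*

### 4.2. Sparsity $s$ is nearly comparable to $n$

The next two theorems are our main results.

**Theorem 3.** *Suppose that*
$$s\log(p\vee n)\log^{10}n=o(n),\qquad\theta_{\min}\ge\Lambda^4\sqrt{\log(p\vee n)/n}.\tag{5}$$
*Then Algorithm 1 satisfies $P(\check K=K,\ \check S=S)\to1$.*

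**Theorem 4.** *Under (5), $\|\check\theta_n-\theta_0\|=O_p(\sqrt{s/n})$ and $\check\theta_n$ is oracle efficient.*

For example, the theorems cover $s=n^{\gamma_1}$ and $\log p=n^{\gamma_2}$ whenever $\gamma_1+\gamma_2<1$.

To examine sharpness, let $\mathcal M(s,u)$ be the following class of Gaussian MOEs of order $K$, with $1$ interior to $\Phi$. The design is $N(0,\mathrm{Id})$, all gates equal $1/K$, all variances equal $1$, and expert $k$ has intercept $k\sqrt n$. Some $s$ slopes of the first expert equal $u>0$, and all other slopes vanish. Proposition 1 applies to this class.

**Proposition 2.** *(i) Let $p\ge2s$ and $p\to\infty$. If some procedure recovers the relevant features with probability tending to one uniformly over $\mathcal M(s,u)$, then*
$$nu^2\ge\{1-o(1)\}\log(p-s+1),\qquad n\log(1+su^2)\ge\{2-o(1)\}\,s\log(p/s).$$

*(ii) Let $p=n$, $u=1$, $\lambda=\Lambda\lambda_0$ and $s=\lfloor\delta\sqrt n\rfloor$ with $0<\delta\le1/\Lambda$. In $\mathcal M(s,u)$, the MPLE satisfies $\sqrt n(\hat\phi_1-1)\xrightarrow{d}N(-K\delta,2K)$. It is therefore not oracle efficient.*

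Part (i) transfers familiar bounds for linear regression (see Wainwright, 2009). It shows that the signal condition in (5) is optimal up to a constant when $p\ge n$. For $s,u\le n$ it also forces $s\log\bar p=O(n\log n)$, so only the power of $\log n$ in (5) can be improved. Part (ii) shows that the condition $s^2/n\to0$ in Theorem 2(ii) cannot be weakened.

## 5. Discussion

We have determined the range of dimensions, sparsities and signal sizes in which the oracle property is attainable in sparse MOEs, up to a power of $\log n$ in the sparsity and, for $p\ge n$, a constant in the signal. Penalized likelihood alone covers the part of this range with $s^2=o(n)$.

Several questions remain. We give no polynomial-time method for solving (2). The proofs of Theorems 3 and 4 use the starting value only through (S.10) below, so any method with the correct order and that accuracy could replace it. The constant $\Lambda_0$ depends on the regularity constants, the exponent 10 has not been optimized, and we have not studied finite-sample performance. Finally, Proposition 1 does not cover discrete features, for which $R_3$ and $R_5$ must be checked separately.

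## Appendix. Regularity conditions

There are a constant $M\ge1$, free of $n$, and a function $W=W(x,Y)\ge1$ with $Ee^{W/M}\le2$, such that the following hold.

$R_1$. For all unit vectors $u$, $E\exp\{(u^\top\tilde x)^2/M^2\}\le2$.

$R_2$. The true dispersions are at distance more than $1/M$ from $\partial\Phi$. For $\|t-X\theta_0\|\le1/M$, we have $\ell(Y;t)\ge-W$ and $\|\nabla^j\ell(Y;t)\|\le j!\,W^j$ for all $j\ge1$.

$R_3$. At $t=X\theta_0$, we have $E(\nabla\ell\mid x)=0$ and $\mathcal I=E(X^\top\nabla\ell\,\nabla\ell^\top X)=-E(X^\top\nabla^2\ell\,X)\succeq\mathrm{Id}/M$.

$R_4$. The density $h$ is $C^2$ in $(\eta,\phi)$ and $0<h\le M$. On $\mathbb R\times\Phi$, both $\partial_\eta^2\log h(Y;\eta,\phi)$ and $\partial_\phi\log h(Y;\eta,\phi)$ are at least $-W$.

$R_5$. Inequality (1) holds for all real coefficients and all dispersions in $\Phi$.

## References

Barron, A.R., Cover, T.M., 1991. Minimum complexity density estimation. IEEE Trans. Inform. Theory 37, 1034–1054.

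Barron, A.R., Huang, C., Li, J.Q., Luo, X., 2008. The MDL principle, penalized likelihoods, and statistical risk. In: Festschrift for Jorma Rissanen.

Bonhomme, S., Jochmans, K., Newey, W.K., Weidner, M., 2026. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chang, W., Kuchibhotla, A.K., 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348–1360.

Fan, J., Peng, H., 2004. Nonconcave penalized likelihood with a diverging number of parameters. Ann. Statist. 32, 928–961.

Ho, N., Nguyen, X., 2016. On strong identifiability and convergence rates of parameter estimation in finite mixtures. Electron. J. Stat. 10, 271–307.

Jacobs, R., Jordan, M., Nowlan, S., Hinton, G., 1991. Adaptive mixtures of local experts. Neural Comput. 3, 79–87.

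Javanmard, A., Shao, S., Bien, J., 2022. Prediction sets for high-dimensional mixture of experts models. arXiv:2210.16710.

Jiang, W., Tanner, M., 1999. On the identifiability of mixtures-of-experts. Neural Netw. 12, 1253–1258.

Khalili, A., Liu, P., Nguyen, H., Ho, N., 2026. Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Khalili, A., Yang, A.Y., Da, X., 2025. Estimation and group-feature selection in sparse mixture-of-experts with diverging number of parameters. J. Statist. Plann. Inference 237, 106250.

Koltchinskii, V., Li, M., 2023. Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lin, L., Su, F., Mou, W., Ding, P., Wainwright, M.J., 2024. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Loh, P.-L., Wainwright, M.J., 2017. Support recovery without incoherence: A case for nonconvex regularization. Ann. Statist. 45, 2455–2482.

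Nemirovsky, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

Nguyen, T., Nguyen, H.D., Chamroukhi, F., McLachlan, G.J., 2020. An $l_1$-oracle inequality for the Lasso in mixture-of-experts regression models. arXiv:2009.10622.

Portnoy, S., 1988. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann. Statist. 16, 356–366.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

Städler, N., Bühlmann, P., van de Geer, S., 2010. $\ell_1$-penalization for mixture regression models. Test 19, 209–256.

Wainwright, M.J., 2009. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Trans. Inform. Theory 55, 5728–5741.

Wang, N., Zhang, X., Mai, Q., 2024. Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. J. Mach. Learn. Res. 25 (222), 1–85.

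Zhang, C.-H., Zhang, T., 2012. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist. Sci. 27, 576–593.

Zhang, L., Ma, R., Cai, T.T., Li, H., 2020. Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.

Zhang, T., 2011. Adaptive forward-backward greedy algorithm for learning sparse representations. IEEE Trans. Inform. Theory 57, 4689–4708.

## Supplementary Material: Proofs

The constants $C,c$ never depend on $\Lambda$. We first choose $\Lambda$ large and then let $n\to\infty$. By $R_1$, $\|Xu\|$ is sub-Gaussian with constant $C\|u\|$. Together with $R_2$, this gives $\|\mathcal I\|\le C$.

A relabeling acts linearly on $\theta$ and on $t$, with bounded norm and bounded inverse. It maps groups to groups, preserves the likelihood, and at most doubles the largest coefficient. Thus each $\theta_0^\sigma$ satisfies $R_1$–$R_5$ after $M$ and $W$ are multiplied by constants, and $\theta_{\min}$ changes by a bounded factor. The vector $\mathcal I_S^{-1}\xi$ maximizes $\xi^\top v-v^\top\mathcal Iv/2$ over $V_S$, so it transforms in the same way as $\theta$. We may therefore work in any of the finitely many labelings.

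The event $\{\max_iW_i\le4M\log n\}$ has probability at least $1-2n^{-3}$. All exceptional events below are understood to be intersected with it. Put $\delta_m(t)=\sqrt{t/n}+t\log^mn/n$.

**Lemma 1.** *Let $m\le6$ and $t,k\ge1$.*

*(a) If $|\zeta(x,Y)|\le W^m\chi$ and $Ee^{c\chi}\le2$, then $|(P_n-E)\zeta|\le C\delta_m(t)$ except with probability $2e^{-t}$.*

*(b) Let a vector $\omega(x,Y)$ and a symmetric matrix $\Omega(x,Y)$ have norms at most $2W^m$. For fixed $A$, except with probability $2e^{-t}$,*
$$\|\Pi_A(P_n-E)X^\top\omega\|+\|\{(P_n-E)X^\top\Omega X\}_A\|\le C\delta_m(|A|+t).$$
*Except with probability $C/n$, the bound $C\delta_m(k\log\bar p)$ holds for all $|A|\le k$.*

*(c) If $s\le\sqrt n$, then except with probability $C/n$, $P_n\|Xv\|^4\le C$ for all unit $v\in V_S$.*

*(d) Let $t_0=C\sqrt{\log n}$ with $C$ large. Except with probability $C/n$, $P_n(\|Xv\|-t_0)_+^2\le Ck\lambda_0^2$ for all unit $v\in V_A$ with $|A|\le k$.*

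**Proof.** (a) Put $\zeta'=\zeta1\{W\le4M\log n\}$. The Cauchy–Schwarz inequality gives $|E\zeta-E\zeta'|\le Cn^{-2}$ and $E|\zeta'|^j\le Cj!(C\log^mn)^{j-2}$ for $j\ge2$. Apply Bernstein's inequality.

(b) Apply (a) on a $1/4$-net of the unit sphere of $V_A$, of size at most $e^{C(|A|+1)}$. There are at most $\bar p^{Ck}$ sets with $|A|\le k$.

(c) Fix $v$, and put $\chi=\|Xv\|^2$ and $b=b_0\sqrt n$. Since $e^z\le1+ze^z$,
$$E\exp(c\chi^21\{\chi\le b\}/b)\le1+(c/b)E(\chi^2e^{c\chi})\le1+C/b.$$
Hence $P(P_n\chi^2>b_0^2)\le2ne^{-cb}+e^{-cb+Cn/b}$. For a large constant $b_0$, this permits a union bound over a $1/2$-net of size $e^{C\sqrt n}$. The bound extends to the sphere because $(P_n\|Xv\|^4)^{1/4}$ is a seminorm.

(d) For $\|v\|\le2$, we have $E\exp\{c(\|Xv\|-t_0)_+^2\}\le1+1/n$. So the empirical mean exceeds $t/(cn)$ with probability at most $e^{1-t}$. It is convex in $v$, and the unit ball of $V_A$ lies in the convex hull of twice a $1/2$-net. Take a union bound with $t=Ck\log\bar p$. ∎

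**Proof of Proposition 1.** *Step 1: $R_2$ and $R_4$.* Fix $t$ within a small constant distance of $X\theta_0$, and write $\pi_k,h_k,f$ for the values at $t$. Put $w_k=\pi_kh_k/f$, $\bar h=\sup h$ and $V=1+\log(\bar h/f)$. In the Poisson case, add $Y$ to $V$.

For a small complex increment $z$ of $t$, let $u_k(z)$ be the increment of $\log(\pi_kh_k)$. It is analytic. In the three cases it is bounded by $C\|z\|$ times $1+(Y-\eta_k)^2$, $1$ and $1+Y$, respectively. We have $h_k\ge w_kf$, and in the Gaussian case $(Y-\eta_k)^2\le C\log(\bar h/h_k)$. So in all cases $|u_k(z)|\le C\|z\|\{V+\log(1/w_k)\}$. For $\|z\|\le c_1/V$ with $c_1$ small,
$$\Big|\frac{f(Y;t+z)}{f(Y;t)}-1\Big|\le\sum_kw_k|u_k|e^{|u_k|}\le Cc_1\sum_kw_k^{1/2}\{1+\log(1/w_k)\}\le\frac12.$$
Thus $\ell(Y;t+z)-\ell(Y;t)$ is analytic and bounded by $1$ on this ball. Cauchy's estimates and polarization give $\|\nabla^j\ell(Y;t)\|\le j!(CV)^j$.

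Bounding $f$ below by a single component shows that, uniformly in $t$,
$$V\le C\{1+\max_k|\alpha_k^\top\tilde x|+Z\}.$$
Here the parameters are the true ones, and $Z$ is $\min_k(Y-\beta_k^\top\tilde x)^2$, $\max_k|\beta_k^\top\tilde x|$ or $Y\log(2+Y)$, respectively. The right side is sub-exponential, so a multiple of it serves as $W$ in $R_2$. The derivatives in $R_4$ are at least $-C$ in cases (i) and (ii), and at least $-C(1+Y)$ in case (iii).

*Step 2: a bound for fixed $x$.* Call $t^0$ $\delta$-regular if its gate predictors are bounded by $1/\delta$ and its pairs $(\eta_k,\phi_k)$ are $\delta$ apart. Also require $|\eta_k|\le1/\delta$ in case (ii) and $|\eta_k|\le M_0$ in case (iii). Define $d(t,t^0)$ in the same way as $d(\theta)$. We claim that
$$\int|f(y;t)-f(y;t^0)|\,dy\ge c_\delta\,d(t,t^0).\tag{S.1}$$
The argument follows Ho and Nguyen (2016), with a translation added to handle unbounded means.

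Suppose that the ratio of the integral to $d(t,t^0)$ tends to zero along a sequence, with $t$ of a fixed order at most $K$. Consider the Gaussian case. Along a subsequence, all weights and variances converge, and all differences of means converge in $[-\infty,\infty]$. Fix $k$ and translate $y$ by $\eta_k^0$. Components whose means escape tend to zero pointwise, as do their derivatives. By Fatou's lemma, the two limiting sums of Gaussian densities agree.

Gaussian densities with distinct parameters, together with their first derivatives in $\eta$ and $\phi$, are linearly independent. This holds because they are polynomials of degrees $0$, $1$ and $2$ times exponentials of distinct quadratics. So some component of $t$ approaches component $k$ of $t^0$. This is true for every $k$, and the true components are separated. Hence $t$ has order $K$ and the matching is one-to-one. The limiting weights also match and are positive, so $t-t^0\to0$ after relabeling.

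Pass to a subsequence on which $(t-t^0)/\|t-t^0\|\to z$. Divide the difference of the densities by $\|t-t^0\|$ and apply Fatou's lemma again, after each of the $K$ translations. Linear independence shows that the derivatives of all $\pi_k$, $\eta_k$ and $\phi_k$ in the direction $z$ vanish. The softmax map with $\alpha_K=0$ has an injective derivative, so $z=0$. This contradicts $\|z\|=1$.

In cases (ii) and (iii), no translation is needed, because the means lie in a compact interval. The same argument applies. Linear independence follows from the ordinary and confluent Vandermonde determinants of size at most $2K$ in case (ii), and from the probability generating functions in case (iii). This proves (S.1).

*Step 3: $R_5$ and $R_3$.* Choose $\delta$ so that $X\theta_0$ is $\delta$-regular with probability at least $3/4$. Any vector $v$ has a block $\alpha_k$, $\beta_k$ or $\phi_k$ of norm at least $\|v\|/\sqrt{3K}$. By the design assumption, there is therefore a $c>0$ with $P(\|Xv\|<c\|v\|)\le1/(4K!)$ for all $v$. Apply this to each $v=\theta-\theta_0^\sigma$. With probability at least $1/2$, $X\theta_0$ is regular and $d(X\theta,X\theta_0)\ge c\,d(\theta)$. Now (S.1) gives (1). For smaller orders, (S.1) applies directly.

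The identities in $R_3$ follow by differentiating under the integral. Letting $t\to t^0$ in (S.1) gives $\int|z^\top\nabla f(y;t^0)|\,dy\ge c\|z\|$. By the Cauchy–Schwarz inequality, the conditional information at a regular point is at least $c\,\mathrm{Id}$. Hence $v^\top\mathcal Iv\ge cE(\|Xv\|^21\{X\theta_0\text{ regular}\})\ge c\|v\|^2$. ∎

**Proof of Theorem 1.** Consider the grid of parameters of order at most $\bar K$ whose coefficients lie in $\lambda_0\mathbb Z\cap[-\bar p-1,\bar p+1]$ and whose dispersions lie among $n+1$ equally spaced points spanning $\Phi$. At most $\bar p^{C(m+1)}$ grid points $\theta'$ have $m(\theta')=m$ nonzero coefficients.

Two densities at $L_1$ distance $b$ have Hellinger affinity at most $e^{-b^2/8}$. So (1) gives $E\exp[\{l_n(\theta')-l_n(\theta_0)\}/2]\le e^{-cn\,d(\theta')^2}$. By Markov's inequality and a union bound, except with probability $1/n$, all grid points satisfy
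$$l_n(\theta')-l_n(\theta_0)\le-cn\,d(\theta')^2+C\{m(\theta')+1\}\log\bar p.\tag{S.2}$$
By Lemma 1(a), we may also assume that $\max_jP_n(W\tilde x_j^2)\le C$.

Fix the data and any $\theta\in\Theta_{K'}$. Round its dispersions upward to the grid. By $R_4$, this lowers $l_n$ by at most $C$. Next, round each coefficient $\theta_j$ to one of its two neighboring grid values, independently and without bias. Call the result $\theta'$, and let $E'$ denote expectation over the rounding. With $Q_0=\sum_j\lambda_0(|\theta_j|\wedge\lambda_0)$,
$$\sum_j\operatorname{Var}'(\theta_j')\le Q_0,\qquad E'm(\theta')\log\bar p\le nQ_0,\qquad d(\theta)^2\le2E'd(\theta')^2+2Q_0+Cn^{-2}.$$

As a function of the gate and expert predictors, each $\log(\pi_kh_k)+W\|t\|^2/2$ is convex by $R_4$. A log-sum-exp of convex functions is convex, so $\ell+W\|t\|^2/2$ is convex too. Jensen's inequality and the independence of the roundings give $E'l_n(\theta')\ge l_n(\theta)-CnQ_0-C$. Averaging (S.2) therefore yields
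$$l_n(\theta)-l_n(\theta_0)\le-cn\,d(\theta)^2+CnQ_0+C\log\bar p.$$

Put $Q(\theta)=\sum_g\lambda(\|\theta_g\|\wedge\lambda)$. Then $Q_0\le C\lambda_0^2+CQ(\theta)/\Lambda$. By $C_1$, for large $\Lambda$ and all $\theta$,
$$\{L_n(\theta)-L_n(\theta_0)\}/n\le-c\,d(\theta)^2-Q(\theta)/(2a)+Cs\lambda^2.$$
An order above $K$ gains at most $Cs\lambda^2=o(1/\log n)$, so it cannot solve (2). An order below $K$ loses at least $c-o(1)$, so it cannot either. Hence $\hat K=K$ and, in a suitable labeling of $\theta_0$,
$$\|\hat\theta-\theta_0\|^2+Q(\hat\theta)\le Cs\lambda^2.\tag{S.3}$$
At most $Cs$ groups lie in $S$ or have $\|\hat\theta_g\|>\lambda$. Together with the unpenalized coordinates, they contribute at most $C\sqrt s\|\hat\theta-\theta_0\|$ to the $\ell_1$ error. The other groups contribute at most $CQ(\hat\theta)/\lambda$. ∎

**Proof of Theorem 2.** We work on an event of probability tending to one, on which the bounds below hold in every labeling.

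*Step 1: the oracle estimator.* Put $H=-P_nX^\top\nabla^2\ell(Y;X\theta_0)X$ and $\rho=C_*\sqrt{(s+\log n)/n}=O(n^{-1/4})$. The constant $C_*$ is chosen before $\Lambda$. By $R_1$ and a net argument, $\max_i\|X_i\Pi_S\|\le C\sqrt{s+\log n}$. So every $v\in V_S$ with $\|v\|\le\rho$ satisfies
$$\max_i\|X_iv\|\le C/\Lambda\le1/(2M).\tag{S.4}$$
Let $e(v)=n^{-1}\nabla l_n(\theta_0+v)-\xi+\mathcal Iv$. For a unit vector $u$, Taylor's theorem and Lemma 1(b,c) give
$$|u^\top e(v)|\le|u^\top(H-\mathcal I)v|+3(P_nW^6\|Xu\|^2)^{1/2}(P_n\|Xv\|^4)^{1/2}\le C\delta_2(t)\rho+C\{1+\delta_6(t)\}^{1/2}\rho^2.$$
Here we may take $t=s+\log n$ uniformly over $u\in V_S$, and $t=s+\log\bar p$ uniformly over $g$ and $u\in V_{S\cup\{g\}}$. Since $\delta_m$ is subadditive,
$$\|\Pi_Se(v)\|\le C\rho^2,\qquad\max_g\|\Pi_{S\cup\{g\}}e(v)\|\le C\rho^2+C\rho\lambda_0\log^3n=o(\lambda_0).\tag{S.5}$$

For large $C_*$, Lemma 1(b) gives $\|\Pi_S\xi\|\le\rho/(2M)$. The radial derivative of $l_n(\theta_0+v)$ is then negative on $\|v\|=\rho$. So a maximizer $\tilde\theta=\theta_0+\tilde v$ over this ball of $V_S$ is stationary on $V_S$, which means that
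$$\tilde v=\mathcal I_S^{-1}\{\xi+e(\tilde v)\},\qquad n^{-1}\nabla l_n(\tilde\theta)=(\mathrm{Id}-\mathcal I\,\mathcal I_S^{-1})\{\xi+e(\tilde v)\}.\tag{S.6}$$
Each coordinate of these two vectors has the form $u^\top\{\xi+e(\tilde v)\}$. Here $u$ is nonrandom, lies in some $V_{S\cup\{g\}}$, and has norm at most $C$. Lemma 1(a), a union bound and (S.5) yield
$$\max_g\|\tilde v_g\|+\max_g\|n^{-1}\nabla l_n(\tilde\theta)_g\|\le C\lambda_0.\tag{S.7}$$

*Step 2: comparison with the global maximizer.* Use the labeling of (S.3). Put $\Delta=\hat\theta-\tilde\theta$ and $Q'=\sum_{g\notin S}\lambda(\|\Delta_g\|\wedge\lambda)$. Then $\|\Delta\|^2+Q'\le Cs\lambda^2$. Fix a nonrandom integer $k\le Cs$ with $k\ge s+Q'/\lambda^2$.

We split $\Delta$ into pieces of at most $k$ groups. The first piece contains the unpenalized coordinates, the groups in $S$, and the groups of norm above $\lambda$. The other groups are sorted by decreasing norm and taken $k$ at a time. From the third piece on, the norm of a piece is at most $k^{-1/2}$ times the sum of the group norms in the preceding piece. So the sum $\nu$ of the norms of the pieces satisfies
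$$\nu\le2\|\Delta\|+Q'/(\lambda\sqrt k),\qquad\nu^2\le8\|\Delta\|^2+2Q'.$$
The vector $\Delta$ is $\nu$ times a convex combination of unit vectors with at most $k$ nonzero groups. Lemma 1(b,d) therefore gives
$$|\Delta^\top(H-\mathcal I)\Delta|=o(1)\nu^2,\qquad P_nW^3\|X\Delta\|^2\le C\nu^2,\qquad P_n(\|X\Delta\|-\nu t_0)_+^2\le Cs\lambda_0^2\nu^2.$$

For $t=X_i\tilde\theta$ and $z=X_i\Delta$, we have
$$\ell(Y_i;t+z)\le\ell(Y_i;t)+z^\top\nabla\ell(Y_i;t)+\tfrac12z^\top\nabla^2\ell(Y_i;t)z+CW_i^3(\|z\|^3\wedge\|z\|^2).$$
For $\|z\|\le1/(2M)$, this is Taylor's theorem with (S.4). For larger $z$, it follows from $R_2$ and $\ell\le\log M$. Also,
$$\|z\|^3\wedge\|z\|^2\le2\nu t_0\|z\|^2+4(\|z\|-\nu t_0)_+^2.$$
So the mean of the remainders is at most $C(\nu t_0+s\lambda_0^2\log^3n)\nu^2=o(1)\nu^2$. By (S.4), moving the Hessian from $\tilde\theta$ to $\theta_0$ costs at most $C\nu^2/\Lambda$. By stationarity and (S.7), the linear term is at most
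$$C\lambda_0\sum_{g\notin S}\|\Delta_g\|\le C(Q'+\|\Delta\|^2)/\Lambda.$$

It remains to compare the penalties. The groups outside $S$ add at least $Q'/a$. For $g\in S$, (S.7) gives $\|\tilde\theta_g\|\ge c\Lambda\lambda$. The penalty of such a group can fall only if $\|\Delta_g\|\ge c\Lambda\lambda/2$, and it then falls by at most $a\lambda^2\le C\|\Delta_g\|^2/\Lambda^2$. Since $\tilde\theta\in\Theta_K$, we obtain
$$0\le\frac{L_n(\hat\theta)-L_n(\tilde\theta)}n\le-\frac{\|\Delta\|^2}{2M}-\frac{Q'}a+\Big\{\frac C\Lambda+o(1)\Big\}(\|\Delta\|^2+Q').$$
For large $\Lambda$ this forces $\Delta=0$. Part (i) now follows from (S.5)–(S.7).

If $s^2/n\to0$, the remainder in (i) is $o(n^{-1/2})$. By $R_1$ and $R_2$, unit linear functionals of the score have bounded fourth moments. Lyapunov's theorem and the Cramér–Wold device give (4). ∎

The next lemma describes (3) on any set $A$, whether or not it contains $S$. In the lemma, each $G_j$ is multiplied by the indicator of $\{\|X(\bar\theta-\theta_0)\|\le1/M\}$. If $\|\bar\theta-\theta_0\|\le\varepsilon$, this changes nothing on $n$ observations independent of $\bar\theta$, except with probability $2ne^{-c/\varepsilon^2}$. This probability tends to zero in our applications, so we keep the convention in the proofs of Theorems 3 and 4.

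**Lemma 2.** *Let $\varepsilon\log^{3/2}n\to0$, and let $\bar\theta$ be nonrandom with $\|\bar\theta-\theta_0\|\le\varepsilon$. Let $\mathcal B$ be the ball with center $\bar\theta$ and radius $\varepsilon^{1/2}D^{-3/4}$, which is of larger order than $\varepsilon$. For large $n$, there is a smooth function $F$ on $\mathcal B$ with*
$$\nabla F(\theta_0)=0,\qquad\kappa_1\mathrm{Id}\preceq-\nabla^2F\preceq\kappa_2\mathrm{Id},$$
*where $\kappa_1=1/(2M)$ and $\kappa_2\le C$, that has the following property.*

*Let $A$ and $J$ be nonrandom, with $\bar\theta\in V_A$, $\dim V_A\le N\varepsilon^2$ and $\|J_A-\mathcal I_A\|\le\varepsilon$. Let $\theta_A$ maximize $F$ on $V_A\cap\mathcal B$, and put $\bar\xi=(P^{(0)}-E)G_0$. Then $\|\theta_A-\theta_0\|\le C\varepsilon$ and*
$$\check\theta(\bar\theta,A)=\theta_A+J_A^{-1}\bar\xi+R,$$
*where $R$ depends only on the $D$ blocks and*
$$\sup_{\|u\|=1}E(u^\top R)^2\le C(\varepsilon^2\log^3n/N+n^{-4}).$$

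**Proof.** *Step 1: moments.* For unit vectors $v_0,\dots,v_j$, Condition $R_2$ bounds $|v_0^\top G_j[v_1,\dots,v_j]|$ by $(j+1)W^{j+1}\prod_l\|Xv_l\|$. By Hölder's inequality, the $L_2$ norm of this bound is at most $\{C(j+1)^{3/2}\}^{j+1}$. This is at most $C$ for $j\le2$, and at most $(CD^{3/2})^{j-1}$ for $2\le j\le D+1$.

The indicator depends only on $x$ and vanishes with probability at most $C\varepsilon^2$. Hence $R_3$ and the mean value theorem give $\|EG_0\|+\|EG_1+\mathcal I\|\le C\varepsilon$. Write $\Psi_j=E\hat\Psi_j^{(i)}$. On $V_A$, it follows that $\|\Psi_0\|+\|\Psi_1\|\le C\varepsilon$.

For a large constant $C_*$, put $\Gamma=C_*D^{3/2}$, $m_0=m_1=C_*\varepsilon$, and $m_j=\Gamma^{j-1}$ for $j\ge2$. For unit vectors $u,v_1,\dots,v_j\in V_A$, we obtain
$$\operatorname{sd}\big(u^\top\hat\Psi_j^{(i)}[v_1,\dots,v_j]\big)\le\frac{m_j}{\varepsilon\sqrt N},\qquad E\big\|\hat\Psi_j^{(i)}[v_1,\dots,v_j]\big\|^2\le m_j^2.\tag{S.8}$$
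For the second bound, add the variances along a basis of $V_A$ and use $\dim V_A\le N\varepsilon^2$.

*Step 2: the function $F$.* Define the polynomial
$$F_0(\bar\theta+v)=\sum_{j=0}^D\frac{v^\top EG_j[v,\dots,v]}{j+1}.$$
By symmetry, its gradient is $\sum_{j=0}^DEG_j[v,\dots,v]$. On $\mathcal B$, its Hessian differs from $-\mathcal I$ by at most $C\varepsilon+\sum_{j\ge2}j(\Gamma\|v\|)^{j-1}=o(1)$.

At $\theta_0$, the gradient is the mean of a Taylor polynomial of the score, times the indicator. The score has conditional mean zero, so $\|\nabla F_0(\theta_0)\|\le\Gamma^D\varepsilon^{D+1}\le n^{-2}$. Set $F(\theta)=F_0(\theta)-\theta^\top\nabla F_0(\theta_0)$. Since $F(\theta_A)\ge F(\bar\theta)$, we have $\|\theta_A-\theta_0\|\le C\varepsilon$. In particular, $\theta_A$ is interior to $\mathcal B$.

*Step 3: the mean.* Consider all finite ordered trees with at most $D$ children per vertex. Define $T_\tau$ like $\hat T_\tau$, with $\Psi_j$ in place of $\hat\Psi_j^{(i)}$. Let $w(\tau)$ be the product of $m_j$ over the vertices, where $j$ is the number of children. Then $\|T_\tau\|\le w(\tau)$. For $|\tau|\le D$, independence of the blocks and (S.8) give $E\hat T_\tau=T_\tau$ and $E\|\hat T_\tau\|^2\le w(\tau)^2$.

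Suppose that $\tau$ has $l_0$ leaves and $l_1$ vertices with one child. Over the other vertices, the numbers $j-1$ sum to $l_0-1$. Therefore $|\tau|\le2l_0+l_1-1$. With $\varrho=C_*\Gamma\varepsilon\to0$,
$$w(\tau)=(C_*\varepsilon)^{l_0+l_1}\Gamma^{l_0-1}\le C_*\varepsilon\,\varrho^{\lfloor|\tau|/2\rfloor}.\tag{S.9}$$
At most $4^l$ ordered trees have $l$ vertices. So $v^*=\sum_\tau T_\tau$ converges absolutely, $\|v^*\|\le C\varepsilon$, and the trees with $|\tau|>D$ contribute at most $n^{-2}$.

Grouping the trees by the number of children of the root gives $v^*=\sum_{j=0}^D\Psi_j[v^*,\dots,v^*]$. This says that $\Pi_A\nabla F_0(\bar\theta+v^*)=0$. Strong concavity then yields $\|\bar\theta+v^*-\theta_A\|\le Cn^{-2}$. The one-vertex tree has $T_\tau=J_A^{-1}EG_0$. Hence $\|ER\|\le Cn^{-2}$ and $R-ER=\sum_{2\le|\tau|\le D}(\hat T_\tau-T_\tau)$.

*Step 4: the variance.* Let $\varsigma(\tau)=\sup_{\|u\|=1}\operatorname{sd}(u^\top\hat T_\tau)$, and let $\tau_1,\dots,\tau_j$ be the subtrees at the root. Then
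$$\hat T_\tau-T_\tau=(\hat\Psi_j^{(1)}-\Psi_j)[\hat T_{\tau_1},\dots,\hat T_{\tau_j}]+\sum_{l=1}^j\Psi_j[T_{\tau_1},\dots,T_{\tau_{l-1}},\hat T_{\tau_l}-T_{\tau_l},\hat T_{\tau_{l+1}},\dots,\hat T_{\tau_j}].$$
In each term, the centered factor is independent of the others. Conditioning on those others and using (S.8) gives
$$\frac{\varsigma(\tau)}{w(\tau)}\le\frac1{\varepsilon\sqrt N}+\sum_l\frac{\varsigma(\tau_l)}{w(\tau_l)}.$$
By induction, $\varsigma(\tau)\le|\tau|w(\tau)/(\varepsilon\sqrt N)$. By (S.9), the sum of these bounds over $2\le|\tau|\le D$ is at most $C\varrho/\sqrt N$. ∎

**Proof of Theorem 3.** *Step 1: the starting value.* The proof of Theorem 1 uses only that $\bar p$ is at least the dimension and the sample size, so it applies to $\mathcal D_1$. Thresholding removes a vector of squared norm at most $Q(\hat\theta)$ and keeps at most $Q(\hat\theta)/\lambda^2$ groups. By (S.3), with probability tending to one, $\check K=K$ and, in a labeling determined by $\mathcal D_1$,
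$$\|\bar\theta-\theta_0\|^2\le C\Lambda^2\lambda_0^2\,s\log n,\qquad|A_0|\le Cs.\tag{S.10}$$

Put $k=\lceil s\log n\rceil$ and $\varepsilon^2=\Lambda^4s\lambda_0^2\log^4n$. By Lemma 1(b) on $\mathcal D_2$, with probability tending to one, all sets with $|A|\le3k$ satisfy
$$\|J_A-\mathcal I_A\|\le C\big(\|\bar\theta-\theta_0\|+\sqrt s\,\lambda_0\log n+s\lambda_0^2\log^4n\big)\le\varepsilon.$$
The block size satisfies $1/N\le C\Lambda^3\lambda_0^2\log^3n$. So Lemma 2 applies to every $A\supset A_0$ with $|A|\le k$. By (5), its bound on $R$ is $O(s\lambda_0^4\log^{10}n)=o(\lambda_0^2)$.

Put $S'=S\cup A_0$, $b=J_{S'}^{-1}\bar\xi$ and $\zeta=\bar\xi-Jb$, so that $\Pi_{S'}\zeta=0$. Given $\mathcal D_1$ and $\mathcal D_2$, each coordinate of $b$ and $\zeta$ is a fixed linear functional of $\bar\xi$ with norm at most $C$. By Lemma 1(a) on $\mathcal D_4$, with probability tending to one,
$$\max_g(\|b_g\|+\|\zeta_g\|)\le C\lambda_0.$$
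From now on we condition on $\mathcal D_1,\mathcal D_2,\mathcal D_4$ and assume these bounds.

*Step 2: accuracy of the medians.* Consider a round that starts from $A\supset A_0$ with $|A|<k$. Write
$$q_+=|A\setminus S'|,\qquad q_-=|S\setminus A|,\qquad q=q_++q_-,\qquad c_g=\|(\theta_{A\cup\{g\}})_g\|.$$
The pieces of this round are independent of $A$. By Lemma 2 and Chebyshev's inequality, each has $\|R_g\|>\lambda_0$ with probability at most $1/4$. By Hoeffding's inequality, except with probability $e^{-B/8}\le\bar p^{-4}$,
$$|z_g-c_g|\le\lambda_0+\|(J_{A\cup\{g\}}^{-1}\bar\xi)_g\|.$$
By a union bound, we may assume this for all groups and all such rounds.

The vector $\bar\xi$ is not independent of $A$, so we bound the last term deterministically. Put $b^A=J_A^{-1}\bar\xi$. Then
$$b^A-\Pi_Ab=J_A^{-1}\{\zeta+J(b-\Pi_Ab)\},$$
which gives $\|b^A-b\|\le C\lambda_0\sqrt q$. For $g\in A$, the last term is therefore at most $C\lambda_0+\|(b^A-b)_g\|$. For $g\notin A$, we use $\Pi_A(\bar\xi-Jb^A)=0$ to bound it by
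$$C\|(\bar\xi-Jb^A)_g\|\le C\lambda_0+C\|\{J(b-b^A)\}_g\|.$$
Since $J$ is bounded on sets of at most $3k$ groups, every set $U$ with $|U|\le k$ satisfies
$$\sum_{g\in U}(z_g-c_g)^2\le C\lambda_0^2(|U|+q).\tag{S.11}$$

*Step 3: a potential function.* Put $\gamma=F(\theta_0)-F(\theta_A)$ and $\psi=\nabla F(\theta_A)$, so that $\Pi_A\psi=0$. For $g\notin A$, the mean value theorem gives $(\theta_{A\cup\{g\}})_g=(\bar H_{A\cup\{g\}}^{-1})_{gg}\psi_g$, where $\bar H$ is an average of $-\nabla^2F$. Thus $\kappa_1c_g\le\|\psi_g\|\le\kappa_2c_g$. Strong concavity and smoothness also give
$$\frac{\kappa_1}2\|\theta_A-\theta_0\|^2\le\gamma\le\frac1{2\kappa_1}\sum_{g\in S\setminus A}\|\psi_g\|^2,\qquad\|\psi\|\le\kappa_2\|\theta_A-\theta_0\|.$$
Together with the signal condition in (5), these imply
$$\Lambda^8\lambda_0^2q_-+\sum_{g\notin A}c_g^2+\sum_{g\in A\setminus S'}c_g^2\le C\gamma,\qquad\gamma\le C\sum_{g\in S\setminus A}c_g^2.\tag{S.12}$$

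Define $\mathcal E(A)=\gamma+\Lambda^4\lambda_0^2(|A|-|S'|)$. Since $|A|-|S'|=q_+-q_-$, (S.12) gives
$$\gamma/2+\Lambda^4\lambda_0^2q_+\le\mathcal E(A)\le\gamma+\Lambda^4\lambda_0^2q_+.\tag{S.13}$$
By (S.10), $\mathcal E(A_0)\le C\Lambda^2\lambda_0^2k$. So any $A\supset A_0$ with $\mathcal E(A)\le\mathcal E(A_0)$ has $|A|\le|S'|+Ck/\Lambda^2<k$ and $\gamma\le C\Lambda^2\lambda_0^2k$. We now show that a round starting from such a set contracts $\mathcal E$. By induction, the same then holds in every round.

*Step 4: contraction.* Let $U_{\rm in}$ and $U_{\rm out}$ be the sets of groups that enter and leave, and let $A'$ be the new set. If $U_{\rm in}$ contained $k$ groups, then (S.11) and (S.12) applied to them would give $\Lambda^6\lambda_0^2k\le C\Lambda^2\lambda_0^2k$. Hence $|U_{\rm in}|<k$.

Put $Z=\sum_{g\in U_{\rm in}}z_g^2\ge\Lambda^6\lambda_0^2|U_{\rm in}|$. By (S.11),
$$\sum_{g\in U_{\rm in}}c_g^2\ge Z/4-C\lambda_0^2q,\qquad\sum_{g\in U_{\rm out}}c_g^2\le C\Lambda^2\lambda_0^2|U_{\rm out}|+C\lambda_0^2q.$$
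Modify $\theta_A$ by setting the groups in $U_{\rm out}$ to zero and each group $g\in U_{\rm in}$ to $\psi_g/\kappa_2$. The result lies in $V_{A'}$. It is within $C\varepsilon$ of $\bar\theta$, because $\bar\theta$ vanishes on both sets. By smoothness,
$$F(\theta_{A'})-F(\theta_A)\ge\frac1{2\kappa_2}\sum_{g\in U_{\rm in}}\|\psi_g\|^2-\frac{\kappa_2}2\sum_{g\in U_{\rm out}}c_g^2.$$
For large $\Lambda$, it follows that
$$\mathcal E(A)-\mathcal E(A')\ge cZ+\tfrac12\Lambda^4\lambda_0^2|U_{\rm out}|-C\lambda_0^2q.\tag{S.14}$$

A group of $S\setminus A$ that does not enter has $z_g\le\Lambda^3\lambda_0$. A group of $A\setminus S'$ that does not leave has $z_g>\Lambda\lambda_0$. Applying (S.11) and (S.12) to $S\setminus A$ and to $A\setminus S'$ gives
$$\gamma\le C(Z+\Lambda^6\lambda_0^2q_-+\lambda_0^2q),\qquad\Lambda^2\lambda_0^2(q_+-|U_{\rm out}|)\le C(\gamma+\lambda_0^2q).$$
Put $\gamma'=\gamma+\Lambda^2\lambda_0^2q_+$. By (S.12), $\Lambda^6\lambda_0^2q_-+\lambda_0^2q\le C\gamma'/\Lambda^2$. Absorbing these terms, we get $\gamma'\le C(Z+\Lambda^2\lambda_0^2|U_{\rm out}|)$. Now (S.13) and (S.14) yield
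$$\mathcal E(A)-\mathcal E(A')\ge c\gamma'\ge c\,\mathcal E(A)/\Lambda^2.$$

After $T-1$ rounds, $\mathcal E(A)\le Cn^{-c\Lambda}\mathcal E(A_0)<\Lambda^4\lambda_0^2$. By (S.12) and (S.13), this forces $q=0$, that is, $A=S'$. In the last round we therefore have $c_g=\|\theta_{0,g}\|$ for every $g$, and (S.11) gives $|z_g-c_g|\le C\lambda_0$. Thresholding at $\Lambda^3\lambda_0$ returns exactly $S$. ∎

**Proof of Theorem 4.** By Theorem 3, $\check\theta_n=\check\theta(\Pi_S\bar\theta,S)$ with probability tending to one. We analyze the right side conditionally on $\mathcal D_1$ and $\mathcal D_2$ only.

Projection onto $V_S$ does not increase the distance to $\theta_0$. So Lemma 2 applies with the starting value $\Pi_S\bar\theta$, the same $\varepsilon$, and $N\ge cn/\log^2n$. Here $\theta_S=\theta_0$, and uniformly over unit vectors $u$,
$$E(u^\top R)^2=O(s\lambda_0^2\log^9n/n)=o(1/n).$$
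The difference
$$u^\top J_S^{-1}\bar\xi-u^\top\mathcal I_S^{-1}P^{(0)}X^\top\nabla\ell(Y;X\theta_0)$$
is a mean of $n-3n_0$ independent centered variables, each with variance at most $C\varepsilon^2$. Replacing $P^{(0)}$ by $P_n$ in its second term has mean squared effect $O(n_0/n^2)$. Hence
$$\sup_{\|u\|=1}E\big[u^\top\{\check\theta(\Pi_S\bar\theta,S)-\theta_0-\mathcal I_S^{-1}\xi\}\big]^2=o(1/n).$$
Summing over a basis of $V_S$ and using $E\|\mathcal I_S^{-1}\xi\|^2\le Cs/n$ gives the rate. The limit (4) follows as in Theorem 2. ∎

**Proof of Proposition 2.** (i) A sample from a model in $\mathcal M(s,u)$ can be generated from a sample of the linear model $Y=\beta^\top x+N(0,1)$, without knowing the slopes $\beta$ of the first expert. To do so, draw the labels, add the intercept to the responses with label 1, and redraw the other responses. It therefore suffices to apply Fano's inequality to the linear model.

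First, fix $s-1$ active features and vary the last one. This gives $p-s+1$ hypotheses with pairwise Kullback–Leibler divergence $nu^2$, which proves the first bound.

Second, take all $\binom ps\ge(p/s)^s$ supports. Each has divergence $(n/2)\log(1+su^2)$ from the law under which $Y\sim N(0,1+su^2)$ is independent of $x$. This bounds the mutual information and proves the second bound.

(ii) The proof of Theorem 2 shows that $\hat\theta=\tilde\theta$ with probability tending to one. By (S.4) and Gaussian tail bounds, every observation has residual $O(\sqrt{\log n})$ under its own expert and at least $\sqrt n/2$ in absolute value under the others. So the posterior weights at $\tilde\theta$ are within $e^{-cn}$ of the indicators of the true labels.

By stationarity on $V_S$, $\tilde\beta_1$ is the weighted least squares fit on the active features and the intercept, and $\tilde\phi_1$ is its weighted mean squared residual. The residuals of this fit, and of least squares on the $n_1$ observations with label 1, are polynomially bounded in $n$. Evaluating each criterion at the other minimizer shows that the two minima differ by an exponentially small amount. Thus
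$$\tilde\phi_1=\chi^2_{n_1-s-1}/n_1+o_p(n^{-1/2}).$$
Since $n_1/n\to1/K$ in probability and $s/\sqrt n\to\delta$, the stated limit follows. ∎
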